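# Simultaneous computation of Kendall's tau and its jackknife variance in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that computes the $p$-variate Kendall's tau and its jackknife variance exactly, for $n$ arbitrary observations and $3\le p<2+\ln n$, in time
$$O\Big(p^2\,n\log n\,\Big\{\frac{1.07\log_2 n}{p-2}+1.45\Big\}^{p-2}\Big).$$
For $p=o(\log n)$, and up to logarithmic factors, this improves the best published bound for growing $p$ by a factor of about $2.54^p$. When $p$ is a small multiple of $\log n$, the gain is a power of $n$. We prove that no method based on adding and subtracting blocks of pairs can gain a further factor $1.79^p$. For fixed $p$, we also obtain both statistics with root mean squared error $n^{-3/2+o(1)}$ in $O(n\log n)$ time.

## 1 Introduction

Kendall's tau measures association by counting concordant pairs of observations, and Joe (1990) extended it to $p\ge2$ variables. Inference also requires a variance estimate, which the jackknife supplies. Building on the bivariate algorithm of Knight (1966), Perreault (2022) computed both quantities in $O(n\log_2^p n)$ time. That bound already exceeds the cost of brute force when $p$ is somewhat larger than $\log n/\log\log n$. The dependence on $p$ matters in applications: Perreault's study of serial dependence goes up to $p=30$, with $\log_2 n\approx16$. In this paper, we improve that dependence.

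Let $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathbb R^p$, with ties allowed. Write $i\prec_k j$ when $X_{il}<X_{jl}$ for all $l\le k$, and define the concordance counts
$$c_i^{(k)}:=\#\{j:i\prec_k j\}+\#\{j:j\prec_k i\}.$$
Let $\bar c^{(k)}$ be their average over $i$, and put $w_k:=2^{k-1}/(2^{k-1}-1)$. The empirical tau of the first $k$ variables and the associated jackknife terms are
$$\hat\tau_k:=\frac{w_k\,\bar c^{(k)}}{n-1}-(w_k-1),\qquad \hat g_i^{(k)}:=\frac{w_k\,(c_i^{(k)}-\bar c^{(k)})}{n-1}.$$
With $\hat{\boldsymbol g}_i:=(\hat g_i^{(k)})_{k=2}^p$, the rescaled jackknife covariance matrix of $\hat{\boldsymbol\tau}_p:=(\hat\tau_k)_{k=2}^p$, allowing for serial dependence up to lag $m$, is
$$\hat{\boldsymbol\Sigma}_p:=\frac4n\sum_{|i-j|\le m}\hat{\boldsymbol g}_i\hat{\boldsymbol g}_j^\top .$$
Its last diagonal entry is the variance estimate $\hat\sigma_p^2$. Running sums give all these quantities from the counts in $O(p^2n)$ operations, whatever $m$ is.

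Computing the counts is known in computational geometry as offline dominance counting, and that literature contains bounds stronger than Perreault's. For fixed $p$, the recursion of Bentley (1980) takes $O(n\log^{p-1}n)$ time. Chan and Pătraşcu (2010) reach $O(n\log^{p-2+1/p}n)$ by packing several items into a machine word. For odd $p$, the problem reduces to dimension $p-1$ (Genest et al., 2011).

For growing $p$, Monier (1980) showed that Bentley's recursion costs, up to factors polynomial in $p$ and $\log n$,
$$n\binom{\lceil\log_2n\rceil+p}{p};\tag{1}$$
see also Bringmann et al. (2018). Chan (2008) gave the equivalent form $n^{1+\varepsilon}(1-2^{-\varepsilon})^{-p}$, in which $\varepsilon$ is free. This is the best published bound we know of when $p$ grows and $p/\log n$ is small. When $\gamma=p/\log_2n$ is a large constant, subquadratic algorithms are due to Impagliazzo et al. (2014) and Chan (2015). The reduction of Chan (2017), with the counting algorithm of Chan and Williams (2016), gives $n^{2-1/O(\log\gamma)}$. Recent progress at small $\gamma$ concerns binary data (Alman and Li, 2025; Ye, 2026; Yao et al., 2026).

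Our main result, Theorem 1, improves (1) by a factor exponential in $p$. For $p=o(\log n)$, it amounts to replacing the base $2$ of the logarithm by $3+2\sqrt2$. For $p=\gamma\log_2n$ with $0<\gamma<1$, it lowers the exponent of $n$ in (1) by at least $\gamma$. We do not improve the exponent of Chan and Pătraşcu for exact computation at fixed $p$, nor the bounds for large $\gamma$.

Section 2 explains how one coordinate is processed, and Section 3 gives the full algorithm. Section 4 compares its runtime with earlier bounds and with a lower bound. The appendices contain pseudocode (Appendix A), the runtime analysis (Appendix B), the proof of the lower bound (Appendix C), and the $O(n\log n)$ approximation for fixed $p$ (Appendix D). We charge unit cost for comparing two data values and for arithmetic on $O(\log np)$-bit words.

## 2 Decomposition along one coordinate

### 2.1 Bentley's method

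A *block* is a set of pairs $\mathcal B=I\times J$, with $I,J\subseteq\{1,\dots,n\}$. Its $n\times n$ indicator matrix is denoted $\mathbf 1_{\mathcal B}$. The block has $a=|I|$ *row items* and $b=|J|$ *column items*; an index in $I\cap J$ gives one item of each kind.

Fix a coordinate $k$ and sort the items by their $k$th value, placing column items first among equal values. Row item $i$ then precedes column item $j$ exactly when $X_{ik}<X_{jk}$. Let $M^+(\mathcal B)$ be the indicator of the pairs of $\mathcal B$ whose row item comes first, and let $M^-(\mathcal B):=\mathbf 1_{\mathcal B}-M^+(\mathcal B)$.

Bentley's method cuts the sorted list in half. If half $t$ contains the row items $I_t$ and the column items $J_t$, then
$$M^+(\mathcal B)=\mathbf 1_{I_1\times J_2}+M^+(I_1\times J_1)+M^+(I_2\times J_2).$$
Iterating writes $M^+(\mathcal B)$ as a sum of indicators of blocks. Coordinate $k$ is settled on each of these blocks, which is then passed to the next coordinate. Any constant factor saved in this step is therefore saved once per coordinate.

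### 2.2 Overlapping blocks

We cut the list into three parts and allow subtraction. Let $1/3<u<1/2$. Give each row item a segment of length $1/(2a)$ and each column item a segment of length $1/(2b)$. Lay the segments along $[0,1]$ in sorted order, and cut at $u$ and $1-u$. Set aside the items, at most two, whose segments have a cut in their interior. Let $I_t$ and $J_t$ be the remaining items of part $t\in\{1,2,3\}$, and put
$$\mathcal B_t:=I_t\times J_t,\qquad \mathcal B^+:=(I_1\cup I_2)\times(J_2\cup J_3),\qquad \mathcal B^-:=(I_2\cup I_3)\times(J_1\cup J_2).$$
Checking the nine products $I_t\times J_{t'}$ gives
$$M^\pm(\mathcal B)=\mathbf 1_{\mathcal B^\pm}+M^\pm(\mathcal B_1)-M^\mp(\mathcal B_2)+M^\pm(\mathcal B_3)+S^\pm(\mathcal B).\tag{2}$$
Here $S^\pm(\mathcal B)$ is the restriction of $M^\pm(\mathcal B)$ to the pairs that contain an item set aside. It is the indicator of at most two disjoint blocks, each having a singleton side. We call these blocks *strips* and treat them by brute force.

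Applying (2) until all remaining blocks are empty expands $M^\pm(\mathcal B)$ into signed blocks and strips. The use of subtraction for one-dimensional partial sums, and the constant $3+2\sqrt2$, go back to Fredman (1982). Giving the two kinds of items equal total weight follows Impagliazzo et al. (2014) and Chan (2015).

### 2.3 A worst-case guarantee via complementation

The block $\mathcal B^+$ is large when the row items tend to come early, and arbitrary data may have this feature at every step. We therefore compare two expansions of $M^+(\mathcal B)$: the direct one, and the one obtained from $\mathbf 1_{\mathcal B}-M^-(\mathcal B)$. They use the same cuts, and an imbalance that harms one helps the other.

For $0<\varepsilon<1$, define the *weight* of a block by
$$\Phi(\mathcal B):=ab^\varepsilon+a^\varepsilon b.$$
Weights that combine the two sides of a block are also used for Kronecker powers of a fixed matrix (Alman et al., 2023). Let $W^\pm(\mathcal B)$ be the total weight of the blocks in the expansion of $M^\pm(\mathcal B)$, strips excluded. Thus $W^\pm(\emptyset)=0$ and
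$$W^\pm(\mathcal B)=\Phi(\mathcal B^\pm)+W^\pm(\mathcal B_1)+W^\mp(\mathcal B_2)+W^\pm(\mathcal B_3).\tag{3}$$
Define
$$f(u):=\frac{(1-u)^{1+\varepsilon}}{1-2u^{1+\varepsilon}-(1-2u)^{1+\varepsilon}},\qquad \lambda_\varepsilon:=\frac12+\min_{1/3\le u\le1/2}f(u),$$
and from now on let $u$ be a minimiser. Finally, let $\kappa:=1/\ln(3+2\sqrt2)=0.5672\ldots$

**Lemma 1.** *For every block $\mathcal B$ and every ordering of its items,*
$$\min\{W^+(\mathcal B),\ \Phi(\mathcal B)+W^-(\mathcal B)\}\le\lambda_\varepsilon\,\Phi(\mathcal B).$$
*Moreover,*
$$1<\lambda_\varepsilon\le\min\Big\{\frac\kappa\varepsilon+0.53,\ \frac1{2(1-2^{-\varepsilon})}\Big\}.\tag{4}$$

The proof is in Appendix B.

## 3 Computation of $\hat\tau_p$ and $\hat\sigma_p^2$

Let $E_k$ be the matrix with entries $\mathbf 1(X_{ik}<X_{jk})$, and let $\circ$ denote the entrywise product. The count $c_i^{(k)}$ is the $i$th row sum plus the $i$th column sum of $E_1\circ\dots\circ E_k$. It depends linearly on that matrix, so signed expansions can be used to compute it.

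The algorithm starts from the block $\{1,\dots,n\}^2$ and the first coordinate. Given a block $\mathcal B$ and a coordinate $k$, it finds the row and column sums of $\mathbf 1_{\mathcal B}\circ E_k=M^+(\mathcal B)$ by scanning the sorted items. If $k<p$, it then selects the lighter of the two expansions in Lemma 1. It finishes the strips directly and passes each of the other blocks, with its sign, to coordinate $k+1$. Algorithm A.1 gives the details.

**Theorem 1.** *Let $n,p\ge2$ and $0<\varepsilon<1$. For every dataset, Algorithm A.1 computes all the counts $c_i^{(k)}$, and hence $\hat{\boldsymbol\tau}_p$ and $\hat{\boldsymbol\Sigma}_p$, exactly and deterministically in*
$$O\big(p^2\,n^{1+\varepsilon}\,\lambda_\varepsilon^{\,p-2}\log n\big)$$
*time and $O(p^2n)$ space. The implied constants are absolute. In particular, for $3\le p<2+\ln n$, the choice $\varepsilon=(p-2)/\ln n$ gives the runtime*
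$$O\Big(p^2\,n\log n\,\Big\{\frac{e\kappa\ln n}{p-2}+1.45\Big\}^{p-2}\Big).$$

Since $e\kappa\ln2<1.07$, this is the bound stated in the abstract. For fixed $p$, taking $\varepsilon$ of order $1/\log n$ gives $O(n\log^{p-1}n)$, so the theorem contains the bounds of Perreault and Bentley. The algorithm may also be started from a block whose rows are query points and whose columns are data points. It then solves general offline dominance counting within the same bound.

## 4 Benchmarking

The comparisons in this section concern worst-case bounds; we report no timings.

Suppose first that $p=\gamma\log_2n$, with $0<\gamma<1$ fixed. The bound (1) is then $n^{\beta(\gamma)+o(1)}$, where
$$\beta(\gamma):=1+(1+\gamma)\log_2(1+\gamma)-\gamma\log_2\gamma .$$
Take $\varepsilon=\log_2(1+\gamma)$ in Theorem 1. The second bound in (4) becomes $\lambda_\varepsilon\le(1+\gamma)/(2\gamma)$, so our exponent is at most $\beta(\gamma)-\gamma$. This is below $2$ for every $\gamma<1$, whereas $\beta(\gamma)<2$ requires $\gamma<0.294$. With the same $\varepsilon$, the first bound in (4) gives the following exponents of $n$.

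| $\gamma$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| Bound (1) | 1.081 | 1.290 | 1.483 | 1.780 | 2.013 |
| Theorem 1 | 1.068 | 1.226 | 1.360 | 1.549 | 1.685 |

Now let $p=o(\log n)$. Say that a bound has *rate* $r$ if it has the form
$$n\,\{(r+o(1))\,e\ln n/p\}^p,$$
up to a fixed power of $\log n$. The bound (1) has rate $1/\ln2\approx1.443$, and Theorem 1 has rate $\kappa\approx0.567$. The ratio of the two exceeds $2.54$.

Two natural refinements of earlier methods stop short of $\kappa$. One is to combine the reduction of Chan (2017), using $F$ parts per cut, with the $n\,1.2^d$ algorithm of Ye (2026) for $d$ binary coordinates. The direct analysis of this combination gives the rate $\min_F1.2^{F-2}/\ln F\approx1.04$. The other is to analyse halving with our weight $\Phi$. But on large blocks whose row and column items alternate, halving multiplies the weight by nearly
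$$\sum_{j\ge1}2^{j-1}2^{-j(1+\varepsilon)}\sim\frac{1}{2\varepsilon\ln 2}\qquad(\varepsilon\to0),$$
which corresponds to the rate $0.721$.

To see how much room is left, call a representation $K=\sum_t\nu_t\mathbf 1_{I_t\times J_t}$ with $|\nu_t|\le1$ a *signed decomposition* of the matrix $K$. Its *size* is $\sum_t(|I_t|+|J_t|)$. The blocks may be arbitrary and may depend on the whole dataset. The *concordance matrix* of a dataset has entries $\mathbf 1(i\prec_pj)+\mathbf 1(j\prec_pi)$.

**Theorem 2.** *Let $n\to\infty$ with $2\le p=o(\log n)$, and put $q:=2\lfloor p/2\rfloor$. There are datasets without ties for which every signed decomposition of the concordance matrix has size at least*
$$\frac n{q!}\Big\{\Big(\frac1\pi-o(1)\Big)\ln n\Big\}^q .$$

The algorithms of Bentley and Perreault, and ours, all yield signed decompositions once the final scans are replaced by halving. The resulting size is at most $O(\log n)$ times the runtime. By Theorem 2, no method with this property has a rate below $1/\pi\approx0.318$. Our rate is within a factor $\pi\kappa<1.79$ of that limit. We do not know the optimal rate.

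## References

Alman, J., Guan, Y., Padaki, A. (2023). Smaller low-depth circuits for Kronecker powers. *Proc. SODA*.

Alman, J., Li, B. (2025). Kronecker powers, orthogonal vectors, and asymptotic spectra. *Proc. FOCS*.

Bentley, J.L. (1980). Multidimensional divide-and-conquer. *Commun. ACM* 23, 214–229.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.

Bringmann, K., Husfeldt, T., Magnusson, M. (2018). Multivariate analysis of orthogonal range searching and graph distances parameterized by treewidth. arXiv:1805.07135.

Chan, T.M. (2008). All-pairs shortest paths with real weights in $O(n^3/\log n)$ time. *Algorithmica* 50, 236–243.

Chan, T.M. (2015). Speeding up the Four Russians algorithm by about one more logarithmic factor. *Proc. SODA*.

Chan, T.M. (2017). Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *Proc. SoCG*.

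Chan, T.M., Pătraşcu, M. (2010). Counting inversions, offline orthogonal range counting, and related problems. *Proc. SODA*.

Chan, T.M., Williams, R. (2016). Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov–Smolensky. *Proc. SODA*.

Fredman, M.L. (1982). The complexity of maintaining an array and computing its partial sums. *J. ACM* 29, 250–260.

Genest, C., Nešlehová, J., Ben Ghorbal, N. (2011). Estimators based on Kendall's tau in multivariate copula models. *Aust. N. Z. J. Stat.* 53, 157–177.

Impagliazzo, R., Lovett, S., Paturi, R., Schneider, S. (2014). 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512.

Joe, H. (1990). Multivariate concordance. *J. Multivariate Anal.* 35, 12–30.

Knight, W.R. (1966). A computer method for calculating Kendall's tau with ungrouped data. *J. Amer. Statist. Assoc.* 61, 436–439.

Matoušek, J., Nikolov, A., Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*

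Monier, L. (1980). Combinatorial solutions of multidimensional divide-and-conquer recurrences. *J. Algorithms* 1, 60–74.

Nekrich, Y. (2009). Data structures for approximate range counting. arXiv:0906.2738.

Perreault, S. (2022). Simultaneous computation of Kendall's tau and its jackknife variance. arXiv:2206.04019.

Rahul, S. (2016). New results for adaptive and approximate counting of inversions. arXiv:1612.08097.

Roth, K.F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Yao, Z., Wang, Z., Liu, S. (2026). Deterministic algorithms for orthogonal vectors via a tradeoff between gate count and degree. arXiv:2612.21252.

Ye, L. (2026). New perspectives on depth-2 linear circuits. arXiv:2612.05835.

## Appendix A Algorithms

The counters $c_i^{(l)}$ start at zero. To *credit* a matrix to level $l$ is to add its $i$th row sum and its $i$th column sum to $c_i^{(l)}$, for each $i$. A block is stored as lists of its items, with one sorted list for each remaining coordinate. The initial call is $\mathrm{Count}(\{1,\dots,n\}^2,1,+1)$.

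**Algorithm A.1.** $\mathrm{Count}(\mathcal B,k,\nu)$, for a nonempty block $\mathcal B$, a coordinate $k$ and a sign $\nu$. All cuts are made along coordinate $k$.

1. Credit $\nu M^+(\mathcal B)$ to level $k$ by a scan. Each row item receives $\nu$ times the number of later column items, and each column item receives $\nu$ times the number of earlier row items. If $k=p$, return.
2. Compute $W^+(\mathcal B)$ and $W^-(\mathcal B)$ from (3).
3. If $W^+(\mathcal B)\le\Phi(\mathcal B)+W^-(\mathcal B)$, start a queue with $(\mathcal B,+,\nu)$. Otherwise, call $\mathrm{Count}(\mathcal B,k+1,\nu)$ and start the queue with $(\mathcal B,-,-\nu)$.
4. While the queue is nonempty, remove a triple $(\mathcal A,o,\nu')$, cut $\mathcal A$ as in Section 2.2, and do the following.
   - For each strip $\mathcal S$ of $S^o(\mathcal A)$ and each $l>k$, credit $\nu'\,\mathbf 1_{\mathcal S}\circ E_{k+1}\circ\dots\circ E_l$ to level $l$. This is done by comparing each pair of $\mathcal S$ on the coordinates $k+1,\dots,p$ in turn.
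   - If $\mathcal A^o$ is nonempty, call $\mathrm{Count}(\mathcal A^o,k+1,\nu')$.
   - Add $(\mathcal A_1,o,\nu')$, $(\mathcal A_2,-o,-\nu')$ and $(\mathcal A_3,o,\nu')$ to the queue, omitting empty blocks.

## Appendix B Runtime analysis

### B.1 Proof of Lemma 1

*The optimal cut.* Write $s:=1-u$ and $v:=1-2u$. Let $D:=1-2u^{1+\varepsilon}-v^{1+\varepsilon}$, which is positive because $2u+v=1$. Differentiation gives
$$f'(u)=\frac{1+\varepsilon}{D}\,\{2f(u)(u^\varepsilon-v^\varepsilon)-s^\varepsilon\}.$$
This is negative at $u=1/3$. It is positive at $u=1/2$, where $2f=1/(2^\varepsilon-1)>1$. The minimiser is therefore interior, and $C:=2f(u)$ satisfies
$$2s^{1+\varepsilon}+C(2u^{1+\varepsilon}+v^{1+\varepsilon})=C,\qquad C(u^\varepsilon-v^\varepsilon)=s^\varepsilon.\tag{B.1}$$
Since $s>u$, the second identity gives $C>1$. Hence $\lambda_\varepsilon=(1+C)/2>1$.

*An inequality for one step.* Put $(\mu_1,\mu_2,\mu_3):=(u,v,u)$. Let $\alpha$ and $\beta$ be probability vectors in $\mathbb R^3$ with $\alpha_t+\beta_t=2\mu_t$. We claim that
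$$(\alpha_1+\alpha_2)(\beta_2+\beta_3)^\varepsilon+(\alpha_2+\alpha_3)(\beta_1+\beta_2)^\varepsilon+C\sum_{t=1}^3\alpha_t\beta_t^\varepsilon\le C.\tag{B.2}$$
Write $\alpha_t=\mu_t+\delta_t$ and $\beta_t=\mu_t-\delta_t$, so that $\delta_1+\delta_2+\delta_3=0$. The left side of (B.2) equals
$$(s-\delta_3)(s+\delta_1)^\varepsilon+(s-\delta_1)(s+\delta_3)^\varepsilon+C\sum_t(\mu_t+\delta_t)(\mu_t-\delta_t)^\varepsilon .$$
For $z>0$ and $x,y\ge-z$, concavity of the $\varepsilon$th power gives
$$(z+x)(z+y)^\varepsilon\le z^{1+\varepsilon}+z^\varepsilon(x+\varepsilon y)+\varepsilon z^{\varepsilon-1}xy .$$
Apply this to all five terms. By (B.1), the constant terms sum to $C$, and the linear terms sum to
$$(1-\varepsilon)(\delta_1+\delta_3)\{C(u^\varepsilon-v^\varepsilon)-s^\varepsilon\}=0 .$$
Since $Cu^{\varepsilon-1}\ge s^{\varepsilon-1}$, the quadratic terms sum to
$$-\varepsilon\Big\{2s^{\varepsilon-1}\delta_1\delta_3+C\sum_t\mu_t^{\varepsilon-1}\delta_t^2\Big\}\le-\varepsilon s^{\varepsilon-1}(\delta_1+\delta_3)^2\le0 .$$
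This proves (B.2).

*The full expansion.* Consider a nonempty block $\mathcal B$. Let $\alpha_t$ be twice the length that row segments occupy in part $t$, fractions of segments included, and define $\beta_t$ in the same way for columns. These vectors satisfy the hypotheses of (B.2). Also $|I_t|\le\alpha_ta$ and $|J_t|\le\beta_tb$, so
$$|\mathcal B_t|\le\alpha_t\beta_t\,ab\le\mu_t^2\,ab\le|\mathcal B|/4.\tag{B.3}$$
In particular, the expansion terminates.

Multiply (B.2) by $ab^\varepsilon$. Multiply the same inequality, with $\alpha$ and $\beta$ exchanged, by $a^\varepsilon b$. Since the weight increases with each side of a block, adding the two gives
$$\Phi(\mathcal B^+)+\Phi(\mathcal B^-)+C\sum_t\Phi(\mathcal B_t)\le C\,\Phi(\mathcal B).$$
By (3), the sum $W:=W^++W^-$ satisfies
$$W(\mathcal B)=\Phi(\mathcal B^+)+\Phi(\mathcal B^-)+\sum_tW(\mathcal B_t).$$
Induction on $|\mathcal B|$ now yields $W(\mathcal B)\le C\Phi(\mathcal B)$. The two quantities in the minimum of Lemma 1 thus add up to at most $(1+C)\Phi(\mathcal B)=2\lambda_\varepsilon\Phi(\mathcal B)$. This proves the first assertion.

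*The bounds on $\lambda_\varepsilon$.* The second upper bound in (4) equals $1/2+f(1/2)$. For the first, we evaluate $f$ at $u=\sqrt2-1$. At that point $v=u^2$, $1+v=2s$ and $\ln(1/u)=1/(2\kappa)$. With $y:=u^\varepsilon$, we have
$$D=1-2uy-vy^2=(1-y)(1+vy).$$
The inequality $\sinh x\ge x$ for $x\ge0$ gives $1-y\ge y^{1/2}\ln(1/y)=y^{1/2}\varepsilon/(2\kappa)$. The weighted arithmetic–geometric mean inequality gives $1+vy\ge2s\,y^{v/(1+v)}$. Finally, $1/2+v/(1+v)<0.65$ and $s\,u^{-0.65}<1.04$. Therefore
$$f(\sqrt2-1)\le\frac\kappa\varepsilon\,1.04^{\varepsilon}\le\frac\kappa\varepsilon\,(1+0.04\,\varepsilon)<\frac\kappa\varepsilon+0.03 .\qquad\square$$

### B.2 Proof of Theorem 1

*Correctness.* We show by downward induction on $k$ that $\mathrm{Count}(\mathcal B,k,\nu)$ credits, in total, the matrix $\nu\,\mathbf 1_{\mathcal B}\circ E_k\circ\dots\circ E_l$ to each level $l\ge k$. Step 1 does this for $l=k$.

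By (2), Steps 3 and 4 enumerate signed blocks and strips whose indicators sum to $\nu M^+(\mathcal B)=\nu\,\mathbf 1_{\mathcal B}\circ E_k$. For $l>k$, each such indicator is multiplied entrywise by $E_{k+1}\circ\dots\circ E_l$ and credited to level $l$. This holds by construction for the strips, and by the induction hypothesis for the other blocks. The claim follows by linearity, and the initial call therefore produces the required counts. These lie in $\{0,\dots,n-1\}$, so the counters may be kept modulo $n$.

*Time.* The initial sorting costs $O(pn\log n)$. All later sorted lists are obtained by filtering earlier ones.

Consider a call with $k<p$ on a block with sides $a$ and $b$. Its cuts form a ternary tree, which by (B.3) has at most $1+\log_2n$ levels. Blocks on the same level have disjoint sets of items. At a node with $t$ items, cutting, filtering the lists and finishing the strips cost $O(pt)$. The call's own work is thus $O(p(a+b)\log n)$. The same bound covers any calls with coordinate $p$ that it makes, since these are linear scans. Moreover, $a+b\le\Phi(\mathcal B)$ because $a,b\ge1$.

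The initial block has weight $2n^{1+\varepsilon}$. By Lemma 1, the calls with coordinate $k$ have total weight at most $2n^{1+\varepsilon}\lambda_\varepsilon^{k-1}$. The total time is therefore
$$O\Big(p\,n^{1+\varepsilon}\log n\sum_{k=1}^{p-1}\lambda_\varepsilon^{k-1}\Big)=O\big(p^2n^{1+\varepsilon}\lambda_\varepsilon^{p-2}\log n\big).$$
For $\varepsilon=(p-2)/\ln n$, we have $n^\varepsilon=e^{p-2}$. The second bound of the theorem then follows from (4) and $0.53e<1.45$.

*Space.* The blocks in one queue have disjoint sets of items, so each active call stores $O(pn)$ words. At most $p$ calls are active at once.

*Precision.* The tuning constants $u$ and $(t^\varepsilon)_{t\le n}$ do not depend on the data, and they only steer the recursion. It suffices to know $u$ to within $1/n$, provided that we set aside every item whose segment comes within $1/n$ of an approximate cut. Segments have length at least $1/(2n)$, so this creates $O(1)$ strips per node. Every other item is assigned to its true part, so the inequalities $|I_t|\le\alpha_ta$ and $|J_t|\le\beta_tb$ still hold. Likewise, a relative error of $1/(4p)$ in the values $t^\varepsilon$ multiplies $\lambda_\varepsilon$ by at most $1+1/p$, and hence the time bound by at most $e$. $\square$

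## Appendix C Supplemental material for Section 4

We prove Theorem 2. The argument uses factorization norms of boxes, as in Matoušek et al. (2020), and frequencies with a bounded product, in the tradition of Roth (1954). Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

We need the following form of the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1, with $\theta=1$). If $Y_1,\dots,Y_n$ are independent, positive semidefinite, Hermitian $d\times d$ matrices with $\|Y_j\|\le L$, then
$$\mathbb E\Big\|\sum_jY_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EY_j\Big\|+L\ln d.\tag{C.1}$$

*Reduction to a sign matrix.* Repeating a coordinate leaves the concordance matrix unchanged, so we may work in the even dimension $q$. Let $N$ be the largest nuclear norm of the concordance matrix of $n$ points in $\mathbb R^q$ without ties. We have $\|\mathbf 1_{I\times J}\|_*=\sqrt{|I||J|}\le(|I|+|J|)/2$. For a dataset attaining $N$, every signed decomposition thus has size at least $2N$.

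Let $\boldsymbol U_1,\dots,\boldsymbol U_n$ be independent and uniform on $[0,1]^q$, and put $S_{jl}:=\prod_k\operatorname{sgn}(U_{jk}-U_{lk})$. For $\xi\in\{\pm1\}^q$, let $K^\xi$ be the concordance matrix obtained after multiplying each coordinate $k$ by $\xi_k$. Almost surely, each pair $j\ne l$ is concordant for exactly two vectors $\xi$, which are opposite. As $q$ is even, both satisfy $\prod_k\xi_k=S_{jl}$. Hence $2S=\sum_\xi(\prod_k\xi_k)K^\xi$, and
$$\|S\|_*\le2^{q-1}N.\tag{C.2}$$

*Choice of frequencies.* Put $\eta:=q/\ln n=o(1)$, and define $T$ by
$$T^{1+\eta}(2+1/\eta)^q=n/\ln n .$$
Then $\ln T=(1-o(1))\ln n$. Let $H$ be the set of vectors $h$ of $q$ odd integers with $\prod_k|h_k|\le T$. We have
$$|H|\le T^{1+\eta}\Big(\sum_{t\text{ odd}}|t|^{-1-\eta}\Big)^q\le T^{1+\eta}(2+1/\eta)^q=\frac{n}{\ln n} .$$
The boxes $\prod_k[h_k,h_k+2)$, for $h\in H$ with positive coordinates, cover the region $\{x\in[1,\infty)^q:\prod_kx_k\le T\}$. The integral of $\prod_kx_k^{-1}$ over this region is $(\ln T)^q/q!$. Its integral over one box is at most $2^q\prod_kh_k^{-1}$. Counting the $2^q$ choices of signs, we get
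$$\sum_{h\in H}\prod_k\frac1{|h_k|}\ge\frac{(\ln T)^q}{q!}.\tag{C.3}$$

*A test matrix.* Let $V$ be the $n\times|H|$ matrix with entries $V_{jh}:=\exp(\mathrm i\pi\,h\cdot\boldsymbol U_j)$. Let $\Omega$ be the diagonal matrix with entries $\prod_k(-\mathrm i\operatorname{sgn}h_k)$, and set $Z:=V\Omega V^*$.

The functions $e^{\mathrm i\pi tx}$, for $t$ odd, are orthonormal on $[0,1]$. So $V^*V$ is a sum of $n$ independent positive semidefinite matrices, each with norm $|H|$ and with the identity as its mean. By (C.1),
$$\mathbb E\|Z\|\le\mathbb E\|V^*V\|\le(e-1)n+|H|\ln|H|\le en.\tag{C.4}$$
For odd $t$,
$$\int_0^1\!\!\int_0^1\operatorname{sgn}(x-y)\,e^{\mathrm i\pi t(x-y)}\,dx\,dy=2\mathrm i\int_0^1(1-z)\sin(\pi tz)\,dz=\frac{2\mathrm i}{\pi t}.$$
Together with (C.3), this gives
$$\mathbb E\sum_{j,l}S_{jl}Z_{jl}=n(n-1)\sum_{h\in H}\prod_k\frac2{\pi|h_k|}\ge n(n-1)\Big(\frac2\pi\Big)^q\frac{(\ln T)^q}{q!}.$$
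On the other hand, $|\sum_{j,l}S_{jl}Z_{jl}|\le\|S\|_*\|Z\|$. By (C.2) and (C.4), the expectation is therefore at most $2^{q-1}Nen$. It follows that
$$2N\ge\frac{4(n-1)}e\cdot\frac{(\pi^{-1}\ln T)^q}{q!}.$$
Since $4(n-1)/e\ge n$ for $n\ge4$, Theorem 2 follows. $\square$

## Appendix D Approximation in fixed dimension

For fixed $p$, the runtime of Knight's bivariate algorithm is attainable if one accepts an error far below the usual sampling error $n^{-1/2}$. We use a recursion with many parts per cut and sample only inside small blocks. Related approximations in low dimension are due to Nekrich (2009), Chan and Pătraşcu (2010) and Rahul (2016). For comparison, sampling $O(n\log n)$ pairs uniformly (Blom, 1976) generally leaves an error of order $(n\log n)^{-1/2}$.

**Theorem 3.** *Fix $p\ge2$. A randomized algorithm running in $O(n\log n)$ time returns $\tilde\tau_p$ and $\tilde\sigma_p^2$ such that, for every dataset, $\mathbb E\tilde\tau_p=\hat\tau_p$ and*
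$$\{\mathbb E(\tilde\tau_p-\hat\tau_p)^2\}^{1/2}\le Rn^{-3/2},\qquad\{\mathbb E(\tilde\sigma_p^2-\hat\sigma_p^2)^2\}^{1/2}\le(m+1)Rn^{-3/2},$$
*where $R=\exp\{O(\log^{1-1/p}n)\}=n^{o(1)}$. The expectations are over the algorithm's random draws, each of which has unit cost.*

*Proof.* Put $h:=\lceil(\log_2n)^{1/p}\rceil$ and $F:=\lceil(2n)^{1/h}\rceil$. A call receives a set $A$ of items and an index $k\le p+1$. Each item carries a label in $\{1,\dots,F\}$ for every coordinate $l<k$. A row item $i$ and a column item $j$ of $A$ *match* if $i$ has the strictly smaller label for each $l<k$, and $X_{il}<X_{jl}$ for each $k\le l\le p$. The call estimates, for each item, its number of matches. The first call has all $2n$ items and $k=1$. There are three cases.

1. If $|A|\le F^p$, each item independently draws a uniform item of the other kind from $A$, if there is one. If the two match, the drawing item receives the number of items of the other kind. Otherwise it receives zero.
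2. If $|A|>F^p$ and $k=p+1$, cumulative sums over the grid $\{1,\dots,F\}^p$ give the exact answers in $O(|A|)$ time.
3. Otherwise, sort $A$ along coordinate $k$ as in Section 2.1, and cut it into $F$ consecutive groups $A_t$ of size at most $\lceil|A|/F\rceil$. Make the calls $(A_t,k)$. Also make the call $(A,k+1)$, with the group numbers as the new labels. Add the results.

In case 3, a matching pair lies either in one group or in two groups with increasing labels. Each match is therefore passed to exactly one subcall, and no new match is created.

Since $F^h\ge2n$, a chain of calls passes to a group at most $h$ times. A call containing a given item is determined by its index $k$ and by the number of such passages at each coordinate. Each item thus belongs to at most $(p+1)(h+1)^p=O(\log n)$ calls. With lists sorted in advance, each call does $O(|A|)$ work of its own, so the total time is $O(n\log n)$.

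Let $\tilde c_i$ be the total received by the two items of observation $i$, and put $e_i:=\tilde c_i-c_i^{(p)}$. The calls do not depend on the draws, and each draw affects only the item that makes it. The errors $e_i$ are therefore independent and centred, with
$$|e_i|\le\Delta:=2(p+1)(h+1)^pF^p=\exp\{O(\log^{1-1/p}n)\}.$$
Define $\tilde\tau_p$ and $\tilde\sigma_p^2$ from the $\tilde c_i$ by the formulas of Section 1. Then
$$\tilde\tau_p-\hat\tau_p=\frac{w_p}{n(n-1)}\sum_ie_i$$
is centred and has root mean square $O(\Delta n^{-3/2})$.

For the variance, let $\boldsymbol c:=(c_i^{(p)})_i$ and $\boldsymbol e:=(e_i)_i$. Let $P$ be the centring projection, let $G$ have entries $\mathbf 1(|i-j|\le m)$, and put $Q:=PGP$. Then $\|Q\|\le2m+1$ and
$$\tilde\sigma_p^2-\hat\sigma_p^2=\frac{4w_p^2}{n(n-1)^2}\,\big(2\boldsymbol e^\top Q\boldsymbol c+\boldsymbol e^\top Q\boldsymbol e\big).$$
By independence, $\boldsymbol e^\top Q\boldsymbol c$ has root mean square at most $\Delta\|Q\boldsymbol c\|\le(2m+1)\Delta n^{3/2}$. Also $|\boldsymbol e^\top Q\boldsymbol e|\le(2m+1)n\Delta^2$. Both error bounds follow with $R=O(\Delta^2)$. $\square$
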